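# Quantifying Average Leakage via the Probability of Error: Independent Records Cost at Most Two Extra Bits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the average-case form of the guessing model that Grosse, Saeidian, Sadeghi, Oechtering and Skoglund use to explain lower bounds on information density. Leakage is the logarithm of the largest factor by which a release reduces the probability of wrongly guessing a randomized function of the private data. For a single outcome, this model is equivalent to the cost-function model. We show that the two separate after averaging: cost leakage is additive over independent records, whereas guessing leakage saturates. If each record leaks at most $\epsilon>0$, then any number of independent records leak at most $\log 2+\operatorname{arccosh}(e^\epsilon)<\epsilon+\log 4$, even under adaptively chosen mechanisms. This bound is within $\log(4/\pi)$ of optimal for every $\epsilon$. It is sharp as $\epsilon\to0$, where the worst-case total leakage tends to exactly one bit. We also find the exact guarantee implied by per-record bounds on information density and apply it to mechanism design.

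## I. Introduction

In the *local* model of data privacy, each individual randomizes a record before releasing it. Several context-aware guarantees for this model bound the information density between the record and its release. *Pointwise maximal leakage* (PML) [4] bounds it from above, and *asymmetric local information privacy* (ALIP) [5] bounds it from both sides. Grosse et al. [1] gave the lower bound an operational meaning, developed further in [2]. It limits an adversary who minimizes the probability of a wrong guess, or equivalently one who minimizes a non-negative cost.

These threat models concern a single released outcome. Averaging over outcomes turns the models behind PML into *maximal leakage*, and the cost model into *maximal cost leakage* [3]. Both are additive when independent records are released independently. We are not aware of a corresponding study of the wrong-guess model of [1]. What does this adversary gain on average, and does the gain accumulate over records?

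We show that it accumulates only up to a ceiling. Let $\Gamma(\epsilon)$ be the worst-case total leakage of arbitrarily many independent records that each leak at most $\epsilon>0$. Our main result is
$$
\log\frac{\pi}{\arcsin e^{-\epsilon}}\;\le\;\Gamma(\epsilon)\;\le\;\log 2+\operatorname{arccosh}(e^{\epsilon}).
$$
Both sides tend to $\log 2$ as $\epsilon\to0$. Releases of vanishing individual leakage can therefore halve the adversary's probability of error, but cannot do more.

The closest leakage measures are those of [6] and [7]. *Bayes security* [6] uses the same ratio of error probabilities for the secret itself, under the worst prior. That prior need not keep the records independent, and the guarantee decays as their number grows. *Maximal guesswork leakage* [7] counts guesses instead of errors. It too agrees with the cost model pointwise and can be smaller on average.

The standard tool for bounds that do not depend on the number of records is maximal correlation [8], [9], [10]. Even with optimal constants, this approach gives only $2\epsilon+O(1)$ for large $\epsilon$, and $\log(2+\sqrt2)$ as $\epsilon\to0$ (Section V-A). Drach et al. [11] recently sharpened it for functions with few values. Their correlation bound is never below the square of the maximal correlation, so the term $2\epsilon$ remains.

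Our upper bound can also be read as the tensorization of a Cheeger constant. Results of this type are known for surface measure in product spaces [12], and for product Markov chains that move one coordinate at a time [13]. Here all coordinates are perturbed, by noise that may be large and adaptively chosen.

### A. Summary of contributions and outline

Section II defines *error leakage*. Section III identifies it with a Cheeger constant up to the sharp factor $4/3$ and constructs a coupling of two records with a common release. Section IV combines this coupling with a function of Burkholder [14] to prove the main theorem. Section V relates error leakage to maximal correlation, ALIP and mechanism design.

## II. System Model and Privacy Metrics

All alphabets are finite, priors have full support, and logarithms are natural. A mechanism $P_{Y|X}$ maps private data $X\sim P_X$ to a release $Y$. An *attribute* is a random variable $U$ for which $U-X-Y$ is a Markov chain. We write
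$$
P_e(U)=1-\max_u P_U(u),\qquad P_e(U|Y)=\min_g\mathbb P[U\ne g(Y)].
$$

*1) Pointwise privacy notions.* The information density is $i(x;y)=\log\frac{P_{X|Y=y}(x)}{P_X(x)}$. A mechanism satisfies $(\epsilon_l,\epsilon_u)$-ALIP if $-\epsilon_l\le i(x;y)\le\epsilon_u$ for all $x,y$. For a non-constant attribute, let
$$
\Lambda_U(X\to y)=\log\frac{P_e(U)}{1-\max_uP_{U|Y=y}(u)}.
$$
By [1, Thm. 2], $\Lambda(X\to y):=\sup_U\Lambda_U(X\to y)=-\min_x i(x;y)$.

*2) Average-case privacy notions.* We now fix the attribute before the outcome is drawn.

**Definition 1** (*Error leakage*)**.** The error leakage from $X$ to $Y$ is
$$
\mathcal L^{\mathsf e}(X\to Y)=\sup_U\log\frac{P_e(U)}{P_e(U|Y)}=\sup_U\Big(-\log\mathbb E\,e^{-\Lambda_U(X\to Y)}\Big),
$$
where $U$ ranges over non-constant attributes. Restricting to binary attributes defines $\mathcal L_2^{\mathsf e}(X\to Y)$.

For comparison, maximal cost leakage is [3, Thm. 15]
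$$
\mathcal L^{\mathsf c}(X\to Y)=-\log\sum_y\min_xP_{Y|X=x}(y)=-\log\mathbb E\,e^{-\Lambda(X\to Y)}.
$$
The two measures differ only in the order of optimization and expectation, and $\mathcal L^{\mathsf e}\le\mathcal L^{\mathsf c}$.

*3) Independent records.* We use the sequentially interactive local model [15]. The records $X_1,\dots,X_n$ are independent, with possibly different alphabets and priors. A *sequential mechanism* has the form
$$
P_{Y^n|X^n=x^n}(y^n)=\prod_{k=1}^nW_k(y_k\mid x_k,y^{k-1}).
$$
Its *steps* are the joint distributions $P_{X_k}(x)W_k(y\mid x,y^{k-1})$, one for each $k$ and each history $y^{k-1}$.

**Definition 2.** $\Gamma(\epsilon)$ is the supremum of $\mathcal L^{\mathsf e}(X^n\to Y^n)$ over all $n$, all independent records, and all sequential mechanisms whose steps have error leakage at most $\epsilon$.

Given $Y^{k-1}$, the record $X_k$ keeps its prior and $U-X_k-Y_k$ is a Markov chain. Hence $P_e(U|Y^k)\ge e^{-\epsilon}P_e(U|Y^{k-1})$, which gives the elementary bound
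$$
\mathcal L^{\mathsf e}(X^n\to Y^n)\le n\epsilon. \tag{1}
$$
In particular, $\Gamma(0)=0$. From now on $\epsilon>0$, and we define $h$, $\theta\in(0,\pi/4)$ and $q>1$ by
$$
h=e^{-\epsilon}=\sin2\theta,\qquad q=\sqrt{\frac{1+h}{1-h}},\qquad\text{so that}\qquad\frac{q-1}{q+1}=\tan\theta .
$$

*4) New and existing relationships.* Table I places error leakage among the known measures.

| Adversary's objective | One outcome | Average over outcomes | Independent releases |
|---|---|---|---|
| Correct guess or gain | PML [4] | Maximal leakage [3] | Additive |
| Cost | $\Lambda$ [1] | $\mathcal L^{\mathsf c}$ [3] | Additive |
| Wrong guess | $\Lambda$ [1] | **Error leakage (Prop. 1)** | **Bounded (Thm. 1)** |

*Table I. Threat models and their leakage measures. New entries are in bold.*

## III. Bounding the Error Leakage of a Single Record

Describing a binary attribute by $f(x)=P_{U|X=x}(1)$ gives
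$$
e^{-\mathcal L^{\mathsf e}_2(X\to Y)}=\inf_{f:\mathcal X\to[0,1],\ g:\mathcal Y\to\{0,1\}}\frac{\sum_{x,y}P_{XY}(x,y)\,|f(x)-g(y)|}{\min\{\mathbb Ef(X),\,1-\mathbb Ef(X)\}},
$$
where $0<\mathbb Ef(X)<1$. This is a Cheeger constant of the bipartite graph with edge weights $P_{XY}$, with fractional cuts allowed on the private side. Larger attributes change it only slightly. We reduce them to binary ones using random signs, as in [10].

**Proposition 1.** We have $\mathcal L_2^{\mathsf e}\le\mathcal L^{\mathsf e}\le\mathcal L^{\mathsf e}_2+\log\frac43$, and the constant $\frac43$ is optimal.

*Proof.* The first inequality is immediate. Let $U$ have probabilities $p_1\ge p_2\ge\cdots$, let $g$ be a guessing rule, and let $\sigma_1,\sigma_2,\dots$ be independent uniform signs. For fixed signs, $\sigma_U$ is a binary attribute. Averaging over the signs gives
$$
\tfrac12\,\mathbb P[U\ne g(Y)]\ge e^{-\mathcal L_2^{\mathsf e}}\cdot\tfrac12\Big(1-\mathbb E\Big|\sum_u\sigma_up_u\Big|\Big).
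$$
Put $R_k=\sigma_1+\dots+\sigma_k$. The difference $\mathbb E|R_{k+1}|-\mathbb E|R_k|=\mathbb P[R_k=0]$ is zero for odd $k$ and at most $\frac12$ for even $k\ge2$. Hence $\mathbb E|R_k|\le(k+3)/4$, and
$$
\mathbb E\Big|\sum_u\sigma_up_u\Big|\le\sum_k(p_k-p_{k+1})\,\mathbb E|R_k|\le\tfrac14+\tfrac34p_1 .
$$
This proves the second inequality.

For optimality, let $X$ be uniform on three symbols. Let $Y=X$ with probability $\frac12$, and otherwise let $Y$ be a fresh uniform symbol. The choice $U=X$ gives $\mathcal L^{\mathsf e}\ge\log2$.

Now consider a binary $U$. A constant guess errs with probability at least $P_e(U)$. After relabeling, a non-constant guess is the indicator of one symbol. With $\mu=P_U(1)$, it errs with probability at least
$$
\tfrac12\big|\mu-\tfrac13\big|+\tfrac12\cdot\tfrac{1+\mu}3\ge\tfrac23\mu\ge\tfrac23P_e(U).
$$
Thus $\mathcal L^{\mathsf e}_2\le\log\frac32$. ∎

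The next mechanism adds a random bit to a geometric count. It will supply the lower bound on $\Gamma$.

**Proposition 2.** Let $K\ge1$ and $\mathcal X=\mathcal Y=\{0,\dots,K\}$. With $w_j=Cq^{-2j}$ and a normalizing constant $C$, let the non-zero probabilities be
$$
P_{XY}(0,0)=w_0,\qquad P_{XY}(j-1,j)=P_{XY}(j,j)=w_j\quad(1\le j\le K).
$$
Then $\mathcal L^{\mathsf e}(X\to Y)\le\epsilon$. The correlation coefficient $r_K$ of $q^X$ and $q^Y$ tends to $\cos\theta$ as $K\to\infty$.

*Proof.* Set $w_{K+1}=0$, so that $P_X(j)=w_j+w_{j+1}$ and $w_j-w_{j+1}\ge hP_X(j)$. Fix an attribute $U$. Let $u^*$ be a mode of $P_{U|X=0}$, and put $e_j=1-P_{U|X=j}(u^*)$.

The outcome $0$ contributes $w_0e_0$ to $P_e(U|Y)$. At an outcome $j\ge1$, guessing $u^*$ contributes $w_j(e_{j-1}+e_j)$, and any other guess contributes at least $w_j(1-e_{j-1})$. Both amounts are at least $w_j(e_j-e_{j-1})$. Summation by parts gives
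$$
P_e(U|Y)\ge\sum_{j=0}^K(w_j-w_{j+1})e_j\ge h\,\mathbb P[U\ne u^*]\ge hP_e(U).
$$

As $K\to\infty$, we have $C\to h$, and the means of $q^X$ and $q^Y$ stay bounded. Moreover,
$$
\mathbb Eq^{2X}=C(K+1+Kq^{-2}),\qquad\mathbb Eq^{2Y}=C(2K+1),\qquad\mathbb Eq^{X+Y}=C(K+1+Kq^{-1}).
$$
Therefore $r_K\to(q+1)/\sqrt{2(q^2+1)}=\cos\theta$. ∎

For the upper bound, we use small error leakage to produce two records that tend to differ but have the same release.

**Definition 3.** A pair $(\xi,\xi')$ of finitely valued real random variables is *$h$-separated* if
$$
\mathbb E|\Psi(\xi)-\Psi'(\xi')|\ge h\big(\mathbb E|\Psi(\xi)|+\mathbb E|\Psi'(\xi')|\big) \tag{2}
$$
for any two non-decreasing functions $\Psi,\Psi':\mathbb R\to\mathbb R$ such that
$$
\mathbb P[\Psi(\xi)>0]+\mathbb P[\Psi'(\xi')>0]\le1,\qquad\mathbb P[\Psi(\xi)<0]+\mathbb P[\Psi'(\xi')<0]\le1. \tag{3}
$$

Primes never denote derivatives. The property is preserved by shifts and positive scalings.

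**Proposition 3.** Suppose $\mathcal L_2^{\mathsf e}(X\to Y)\le\epsilon$, and let $v,v':\mathcal X\to\mathbb R$. There is a triple $(X,X',Y)$ in which $(X,Y)$ and $(X',Y)$ both have distribution $P_{XY}$ and $(v(X),v'(X'))$ is $h$-separated.

*Proof.* Draw $Y\sim P_Y$ and an independent uniform $T\in(0,1)$. Let $X$ be the $T$-quantile of $P_{X|Y}$ when $\mathcal X$ is sorted by $v$. Let $X'$ be its $(1-T)$-quantile when $\mathcal X$ is sorted by $v'$. Ties are broken arbitrarily. Both pairs then have the required distribution.

Take $\Psi,\Psi'$ satisfying (3), and fix $t>0$. Define
$$
A=\{x:\Psi(v(x))>t\},\qquad A'=\{x:\Psi'(v'(x))>t\},\qquad p(y)=P_{X|Y=y}(A)+P_{X|Y=y}(A').
$$
Given $Y=y$, the events $\{X\in A\}$ and $\{X'\in A'\}$ correspond to intervals of $T$ at opposite ends of $(0,1)$. Exactly one of them therefore occurs with probability $\min\{p(y),2-p(y)\}$.

Let $V$ be the binary attribute with $P_{V|X=x}(1)=\frac12(\mathbf 1_A(x)+\mathbf 1_{A'}(x))$. Then $P_{V|Y=y}(1)=p(y)/2$, and $P_V(1)\le\frac12$ by (3). Hence
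$$
\mathbb P[\mathbf 1_A(X)\ne\mathbf 1_{A'}(X')]=2P_e(V|Y)\ge2hP_e(V)=h\big(P_X(A)+P_X(A')\big).
$$
Integrating over $t>0$ proves (2) for the positive parts of $\Psi$ and $\Psi'$. The same argument, applied to the sets where the functions lie below $-t$, proves it for the negative parts. Adding the two inequalities gives (2). ∎

## IV. Composition over Independent Records

We will apply Proposition 3 to one record after another. To track the result, we use the function
$$
\zeta(\alpha,\beta)=\begin{cases}1+\alpha\beta,&\max\{|\alpha|,|\beta|\}\le1,\\ |\alpha+\beta|,&\text{otherwise},\end{cases}
$$
from Burkholder's work on martingale transforms [14]. That work assumes a pointwise relation between martingale increments, which our coupling does not provide. The next statement shows that separation can take its place. The proof is a truncated form of the usual argument for Cheeger's inequality [16].

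**Proposition 4.** Let $(\xi,\xi')$ be $h$-separated with $\mathbb E\xi=\mathbb E\xi'=0$. Then, for all $\alpha_0,\beta_0\in\mathbb R$,
$$
\mathbb E\,\zeta(\alpha_0+q\xi-\xi',\ \beta_0+\xi-q\xi')\ge\zeta(\alpha_0,\beta_0). \tag{4}
$$

*Proof.* On the square $[-1,1]^2$ we have $1+\alpha\beta\pm(\alpha+\beta)=(1\pm\alpha)(1\pm\beta)\ge0$. Thus $\zeta\ge|\alpha+\beta|$ everywhere. If $(\alpha_0,\beta_0)$ is outside the square, (4) follows from Jensen's inequality. Assume now that it lies in the square.

*1) Centering.* Let $m_0$ be a median of the equal mixture of the laws of $\xi$ and $\xi'$. The numbers $m$ for which
$$
(\alpha_1,\beta_1):=\big(\alpha_0+(q-1)m,\ \beta_0-(q-1)m\big)\in[-1,1]^2
$$
form a compact interval $I$ containing $0$. Choose the point $m\in I$ closest to $m_0$, and put
$$
z=\xi-m,\qquad z'=\xi'-m,\qquad a=qz-z',\qquad b=z-qz'.
$$
The random point in (4) is then $(\alpha_1+a,\beta_1+b)$. Write $a_\pm=1\mp\alpha_1$ and $b_\pm=1\mp\beta_1$. Let $\bar a$ be the projection of $a$ onto $[-a_-,a_+]$, and $\bar b$ the projection of $b$ onto $[-b_-,b_+]$. Define
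$$
G=\max\{\bar a\,b,\ a\,\bar b\}.
$$

If $\bar\alpha$ is the projection of $\alpha$ onto $[-1,1]$, then
$$
\zeta(\alpha,\beta)\ge1+\bar\alpha\beta+|\alpha-\bar\alpha|. \tag{5}
$$
Indeed, equality holds on the square. For $|\alpha|>1$, the right side is $\pm(\alpha+\beta)$. For $|\alpha|\le1<|\beta|$, use $(\alpha+\beta)^2-(1+\alpha\beta)^2=(1-\alpha^2)(\beta^2-1)\ge0$.

Apply (5) at $(\alpha_1+a,\beta_1+b)$, where $\bar\alpha=\alpha_1+\bar a$, and use $|a-\bar a|\ge\beta_1(a-\bar a)$. Doing the same with the coordinates exchanged, we obtain
$$
\zeta(\alpha_1+a,\beta_1+b)\ge1+\alpha_1\beta_1+\beta_1a+\alpha_1b+G.
$$
Since $\mathbb Eb=-\mathbb Ea=(q-1)m$, the right side has expectation
$$
1+\alpha_0\beta_0+(q-1)^2m^2+\mathbb EG.
$$
It therefore suffices to prove $\mathbb EG\ge0$.

*2) Test functions.* Put $\gamma=q-1/q$. For $L,t\ge0$, let
$$
H_L(t)=\int_0^t\min\{\gamma s,L\}\,ds.
$$
This function is convex in $t$ and non-decreasing in both $t$ and $L$. It satisfies $H_{qL}(qt)=q^2H_L(t)$. On $[0,\infty)$, define
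$$
(\Psi,\Psi')=\begin{cases}(H_{a_+},\,H_{a_+/q}),&a_+\le b_-,\\ (H_{b_-/q},\,H_{b_-}),&a_+>b_-.\end{cases}
$$
For $t\ge0$, define $(-\Psi(-t),-\Psi'(-t))$ by the same rule, with $(a_-,b_+)$ in place of $(a_+,b_-)$. Both functions are non-decreasing and vanish at $0$.

We check (3) for the pair $(z,z')$. If $m\ge m_0$, the first condition holds because $m_0$ is a median. If $m<m_0$, then $m=\max I$, so $a_+=0$ or $b_-=0$. In that case both functions vanish on $[0,\infty)$, and the condition holds trivially. The second condition is symmetric.

By (2), the bound $\mathbb EG\ge0$ now follows from the pointwise inequality
$$
|\Psi(z)-\Psi'(z')|-h\big(|\Psi(z)|+|\Psi'(z')|\big)\le(1-h)\,G. \tag{6}
$$
Negating $(z,z')$ and exchanging the subscripts $\pm$ leaves (6) unchanged. We may therefore assume $z\ge0$.

*3) The case $z,z'\ge0$.* Exchanging $z$ and $z'$ replaces $(a,b)$ by $(-b,-a)$, and hence exchanges the roles of $a_\pm$ and $b_\mp$. So we may assume $L:=a_+\le b_-$. Since $q^2=(1+h)/(1-h)$, we must show that both $\Psi(z)-q^2\Psi'(z')$ and $\Psi'(z')-q^2\Psi(z)$ are at most $G$. We use the identities
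$$
a=\gamma z+b/q,\qquad b=-\gamma z'+a/q .
$$

For the first expression, convexity gives
$$
\Psi(z)-q^2\Psi'(z')=H_L(z)-H_L(qz')\le\min\{\gamma z,L\}\,b\le\bar a\,b .
$$
For the last step, note that $\min\{\gamma z,L\}$ is the projection of $\gamma z$ onto $[-a_-,a_+]$. Projection is monotone, and $a-\gamma z$ has the sign of $b$.

The second expression equals $D:=H_{L/q}(z')-H_{qL}(z'+a)$, where $z'+a=qz\ge0$. If $a\le0$, then $b\le-\gamma z'$. Using $H_{qL}\ge H_{L/q}$ and convexity,
$$
D\le\min\{\gamma z',L/q\}\,|a|\le\min\{|b|,b_-\}\,|a|=a\,\bar b .
$$
If $a>0$, then $\bar a=\min\{a,L\}$ and $L/q+\gamma\bar a\le qL$. Consequently,
$$
H_{qL}(z'+a)\ge\int_0^{z'}\min\{\gamma s+\gamma\bar a,\,qL\}\,ds\ge H_{L/q}(z')+\gamma\bar az'.
$$
Thus $D\le-\gamma z'\bar a\le\bar a\,b$.

*4) The case $z\ge0\ge z'$.* The left side of (6) is now $(1-h)(|\Psi(z)|+|\Psi'(z')|)$. We have $a=qz+|z'|$ and $b=z+q|z'|$, so
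$$
|\Psi(z)|\le H_{a_+}(z)\le z\,\bar a,\qquad|\Psi'(z')|\le H_{b_+}(|z'|)\le|z'|\,\bar b .
$$
The sum is at most $(z+|z'|)\max\{\bar a,\bar b\}$. This is at most $G$, because $a,b\ge z+|z'|$. Hence (6) holds in all cases. ∎

We can now prove the main result.

**Theorem 1.** For every $\epsilon>0$,
$$
\log\frac{\pi}{\arcsin e^{-\epsilon}}\le\Gamma(\epsilon)\le\log2+\operatorname{arccosh}(e^\epsilon).
$$
The lower bound already holds for i.i.d. records released through one fixed mechanism.

*Proof.* In terms of $\theta$, the two bounds are $\log\frac{\pi}{2\theta}$ and $\log\frac2{\tan\theta}$.

*1) Upper bound.* Fix a sequential mechanism whose steps leak at most $\epsilon$, and an attribute $U$. We can write $U$ as a function of $X^n$ and a finitely valued variable independent of $(X^n,Y^n)$. For example, take a table containing one sample from each $P_{U|X^n=x^n}$. Append this table as a further record with constant release, which has zero leakage. We may thus assume that $U$ is a function of the records.

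First consider a function $f$ of the records with values $\pm1$. Put
$$
f_k(x^k)=\mathbb Ef(x^k,X_{k+1},\dots,X_n).
$$
We generate triples $(X_k,X'_k,Y_k)$ successively. Given the past $(x^{k-1},x'^{k-1},y^{k-1})$, apply Proposition 3 to the step at history $y^{k-1}$, with
$$
v=\frac{f_k(x^{k-1},\cdot)-f_{k-1}(x^{k-1})}{q-1},\qquad v'=\frac{f_k(x'^{k-1},\cdot)-f_{k-1}(x'^{k-1})}{q-1}.
$$
Both functions have mean zero under $P_{X_k}$.

Given the entire past, each of $(X_k,Y_k)$ and $(X'_k,Y_k)$ has law $P_{X_k}(x)W_k(y\mid x,y^{k-1})$. This law depends on the past only through $y^{k-1}$. Hence both $(X^n,Y^n)$ and $(X'^n,Y^n)$ have the original joint distribution.

Let $S_k=f_k(X^k)$, $S_k'=f_k(X'^k)$ and
$$
Z_k=\zeta\Big(\frac{qS_k-S'_k}{q-1},\ \frac{S_k-qS'_k}{q-1}\Big).
$$
Proposition 4, applied conditionally on the past, shows that $(Z_k)$ is a submartingale. Initially,
$$
Z_0=\zeta(\mathbb Ef,-\mathbb Ef)=\operatorname{Var}f.
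$$
At the end, $Z_n=0$ if $f(X^n)=f(X'^n)$, and $Z_n=2/\tan\theta$ otherwise. Therefore
$$
\mathbb P[f(X^n)\ne f(X'^n)]\ge\tfrac12\tan\theta\cdot\operatorname{Var}f .
$$
Whenever these two values differ, a guess $\hat f(Y^n)$ is wrong for at least one of them. The two errors have the same probability, so
$$
\mathbb P[f(X^n)\ne\hat f(Y^n)]\ge\tfrac14\tan\theta\cdot\operatorname{Var}f. \tag{7}
$$

Now let $g$ be an optimal guessing rule for $U$. Apply (7) with $f=\sigma_U$ and $\hat f=\sigma_{g(Y^n)}$, and average over independent uniform signs $\sigma_u$. The left side averages to $\frac12P_e(U|Y^n)$, and the variance averages to $1-\sum_uP_U(u)^2$. Thus
$$
P_e(U|Y^n)\ge\tfrac12\tan\theta\,\Big(1-\sum_uP_U(u)^2\Big)\ge\tfrac12\tan\theta\cdot P_e(U).
$$

*2) Lower bound.* Take i.i.d. copies of the pair in Proposition 2, and let
$$
U=\mathbf 1\Big\{\sum_{k=1}^n(q^{X_k}-\mathbb Eq^X)>0\Big\},\qquad\hat U=\mathbf 1\Big\{\sum_{k=1}^n(q^{Y_k}-\mathbb Eq^Y)>0\Big\}.
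$$
By Sheppard's formula, two centered jointly normal variables with correlation $r$ have different signs with probability $\arccos(r)/\pi$. As $n\to\infty$, the bivariate central limit theorem therefore gives
$$
P_e(U)\to\tfrac12,\qquad\mathbb P[U\ne\hat U]\to\frac{\arccos r_K}{\pi}.
$$
Hence $\Gamma(\epsilon)\ge\log\frac{\pi}{2\arccos r_K}$. Letting $K\to\infty$ completes the proof. ∎

**Corollary 1.** The bounds in Theorem 1 differ by less than $\log(4/\pi)\approx0.242$, and
$$
\epsilon+\log2\le\Gamma(\epsilon)<\epsilon+\log4 .
$$
As $\epsilon\to0$, we have $\Gamma(\epsilon)=\log2+\Theta(\sqrt\epsilon)$.

*Proof.* The difference is $\log\frac{4\theta}{\pi\tan\theta}$, and $\theta<\tan\theta$. The displayed bounds follow from $2\theta\le\frac\pi2\sin2\theta$ and $\tan\theta>\frac12\sin2\theta$. Finally, both $\arccos e^{-\epsilon}$ and $\operatorname{arccosh}e^\epsilon$ are asymptotic to $\sqrt{2\epsilon}$. The two bounds thus exceed $\log2$ by $(\frac2\pi+o(1))\sqrt{2\epsilon}$ and $(1+o(1))\sqrt{2\epsilon}$, respectively. ∎

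Binary records are enough to approach the one-bit limit.

**Example 1.** Take $K=1$ in Proposition 2 and write $\delta=w_1$. Then $h=\frac{1-3\delta}{1-\delta}$, so $\delta\sim\epsilon/2$ as $\epsilon\to0$. Each individual has a condition with probability $\delta$. The mechanism reports every true case, together with false cases of equal total probability.

Let $U=\max_kX_k$ indicate whether anyone has the condition, and take $n=\lceil\delta^{-1}\log2\rceil$. Then $P_e(U)\to\frac12$, while the guess $\max_kY_k$ errs with probability
$$
(1-\delta)^n-(1-2\delta)^n\to\tfrac14 .
$$
Thus $O(1/\epsilon)$ records suffice. By (1), this order is necessary.

## V. Application to Information Density Bounds and Mechanism Design

### A. Relationship to maximal correlation

The maximal correlation $\rho_m(X;Y)$ is the smallest $\rho\ge0$ such that $\operatorname{Var}\mathbb E[v(X)|Y]\le\rho^2\operatorname{Var}v(X)$ for all $v$. Part (a) below is Witsenhausen's argument [8], adapted to sequential mechanisms. Part (b) is a sharp Cheeger inequality for error leakage.

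**Proposition 5.**

(a) If every step of a sequential mechanism has maximal correlation at most $\rho<1$, then $\mathcal L^{\mathsf e}(X^n\to Y^n)\le-\log(1-\rho)$.

(b) If $\mathcal L^{\mathsf e}(X\to Y)\le\epsilon$, then $\rho_m(X;Y)\le\cos\theta$. This bound is optimal for every $\epsilon>0$.

*Proof.* (a) Repeat the construction in Theorem 1, but draw $X_k$ and $X'_k$ conditionally independently given $Y_k$ and the past. Then $X^n$ and $X'^n$ are conditionally i.i.d. given $Y^n$. Let $\Delta_k,\Delta'_k$ be the increments of the martingales $S_k,S_k'$. The hypothesis on each step gives
$$
\operatorname{Var}\mathbb E[f|Y^n]=\operatorname{Cov}(S_n,S'_n)=\sum_k\mathbb E\Delta_k\Delta'_k\le\frac{\rho^2}2\sum_k\mathbb E\big[\Delta_k^2+\Delta_k'^2\big]=\rho^2\operatorname{Var}f .
$$
If $f(X^n)$ and $\hat f(Y^n)$ take values $\pm1$ and have means $s$ and $t$, it follows that
$$
\mathbb Ef\hat f\le st+\rho\sqrt{(1-s^2)(1-t^2)}\le st+\rho(1-st).
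$$
Hence $\mathbb P[f\ne\hat f]\ge\frac12(1-\rho)(1-st)$. For any guess $\hat U=g(Y^n)$, averaging over random signs yields
$$
\mathbb P[U\ne\hat U]\ge(1-\rho)\Big(1-\sum_uP_U(u)P_{\hat U}(u)\Big)\ge(1-\rho)P_e(U).
$$

(b) Let $v(X)$ have mean zero and variance one. Apply Proposition 3 with $v'=v$, and put $\xi=v(X)$ and $\xi'=v(X')$. Apply Proposition 4 at the origin to $(t\xi,t\xi')$, with $t>0$ so small that the random point stays in the square. This gives $\mathbb E(q\xi-\xi')(\xi-q\xi')\ge0$, that is,
$$
\mathbb E\xi\xi'\le\frac{2q}{1+q^2}=\cos2\theta .
$$
Since $\mathbb E[\xi|Y]=\mathbb E[\xi'|Y]$, Jensen's inequality gives
$$
\operatorname{Var}\mathbb E[\xi|Y]\le\mathbb E\Big(\frac{\xi+\xi'}2\Big)^2\le\cos^2\theta .
$$
Optimality follows from Proposition 2. ∎

Chaining the two parts gives only $\Gamma(\epsilon)\le-\log(1-\cos\theta)$. This bound tends to $\log(2+\sqrt2)$ as $\epsilon\to0$, and equals $2\epsilon+\log8+o(1)$ as $\epsilon\to\infty$. At $\epsilon=1$ it is about $4.03$, while Theorem 1 gives $2.12<\Gamma(1)<2.36$.

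### B. Guarantees implied by ALIP

Bounds on information density are stronger hypotheses than a bound on error leakage, and they give an exact guarantee. Either parameter below may be infinite.

**Corollary 2.** If every step of a sequential mechanism satisfies $(\epsilon_l,\epsilon_u)$-ALIP, then
$$
\mathcal L^{\mathsf e}(X^n\to Y^n)\le\min\Big\{\epsilon_l,\ \log\frac1{(2-e^{\epsilon_u})_+}\Big\}.
$$
The bound is attained for every $n$.

*Proof.* We use a standard comparison of mixing coefficients (cf. [17]). For each step, the measures
$$
P_{XY}-e^{-\epsilon_l}P_XP_Y\qquad\text{and}\qquad e^{\epsilon_u}P_XP_Y-P_{XY}
$$
are non-negative, where the second is used only for finite $\epsilon_u$. Their marginals are $cP_X$ and $cP_Y$, with $c=1-e^{-\epsilon_l}$ and $c=e^{\epsilon_u}-1$, respectively. For centered $v$ and $w$, integrating $v(x)w(y)$ against either measure gives $\pm\mathbb Ev(X)w(Y)$. By the Cauchy–Schwarz inequality,
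$$
\rho_m\le\rho:=\min\{1-e^{-\epsilon_l},\,e^{\epsilon_u}-1\}.
$$
The bound follows from Proposition 5(a), and is trivial if $\rho=1$. For equality, flip independent uniform bits with probability $(1-\rho)/2$ and take $U=X_1$. ∎

By [1, Prop. 1], $\epsilon_u$-PML bounds $\Lambda$ by $\log\frac{p_{\min}}{1-e^{\epsilon_u}(1-p_{\min})}$, where $p_{\min}$ is the smallest prior probability. This requires $\epsilon_u<\log\frac1{1-p_{\min}}$. Corollary 2 shows that, for error leakage, the same formula holds with $\frac12$ in place of $p_{\min}$, whatever the priors and the number of records.

### C. An optimal mechanism

Under an error leakage constraint, the privacy budget need not be divided among independent records.

**Corollary 3.** Let the records be independent and uniform on $N\ge2$ symbols. Under any mechanism $P_{Y|X^n}$ with error leakage at most $\epsilon$, every estimate of a record errs with probability at least $e^{-\epsilon}(1-1/N)$. This value is attained for all records at once by replacing each record, independently with probability $e^{-\epsilon}$, by a fresh uniform symbol.

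*Proof.* For the first claim, take $U=X_k$ in Definition 1. The stated mechanism has the required error probability. Each of its steps satisfies $i(x;y)\ge-\epsilon$, so Corollary 2 bounds its total error leakage by $\epsilon$. ∎

### D. Discussion

The mechanism in Corollary 3 has $\mathcal L^{\mathsf e}=\epsilon$ and $\mathcal L^{\mathsf c}=n\epsilon$. The equivalence of guessing and cost in [1, Thm. 3] therefore has no average-case counterpart, even up to a constant factor. This is consistent with that theorem, because the attribute constructed there from a cost function may depend on the outcome.

Independence of the records is essential in Theorem 1. If all records equal one uniform bit, a majority vote over independent randomized responses drives the error to zero. The theorem also gives no protection against an individual revealing outcome, for which a pointwise bound is still needed.

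## VI. Conclusion

We showed that the average-case version of the wrong-guess model is governed by a Cheeger constant and stays bounded over independent records. In the worst case, arbitrarily many records leak between one and two bits more than the per-record bound. The excess tends to exactly one bit as that bound tends to zero.

We have not determined $\Gamma(\epsilon)$ exactly for fixed $\epsilon>0$, where a gap of less than $\log(4/\pi)$ remains. We leave open whether the lower bound of Theorem 1 is the true value.
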